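\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\U}{{\mathcal U}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\act}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\pp}{{\bf p}}
\newcommand{\qq}{{\bf q}}
\newcommand{\xx}{{\bf x}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposn}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Equilibrium Cycles and Curb Sets in Compact Games Without Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

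\begin{abstract}
Walunj, Singhal, Kavitha and Nair showed that, when best responses always
exist, equilibrium cycles are the minimal closed curb sets that contain no pure
Nash equilibrium. We extend this equivalence to games with finitely many
players, compact metric action spaces and arbitrary payoffs. A product set
without pure equilibria is an equilibrium cycle exactly when it is a minimal
curb set of every sufficiently fine \emph{gauged} game, in which optimization
and perception have point-dependent tolerances. This also characterizes
equilibrium cycles as limits of minimal curb sets of finite games, and as almost
sure limit sets of a learning process. In two-player semialgebraic games on the
line with finitely many ties, all but finitely many equilibrium cycles are
minimal closed curb sets of the game itself. Finally, a pure equilibrium or an
equilibrium cycle exists in every symmetric game on finitely many compact
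intervals whose payoff jumps at one order statistic of the opponents' actions,
has continuous semialgebraic or quasi-concave pieces, and settles ties by a
fixed lottery rule.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When players keep reacting to one another, play need not come to rest at a Nash
equilibrium (NE), and its outcome is better described by a set of action
profiles. The classical choice is a minimal curb set \citep{BW}, a smallest
product set that contains its best responses. In games of price competition,
timing and location, however, payoffs jump and best responses often fail to
exist. For such games \citet{WSKN} proposed the \emph{equilibrium cycle} (EC).

Their main theorem identifies ECs with the minimal curb sets that contain no
pure NE, under the assumption that best responses always exist. This assumption
excludes the discontinuous games for which the concept was designed. Their
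leading example shows why it cannot simply be dropped.

\begin{example}[Visibility game; \citealp{LPT}]\label{ex:vis}
Two players choose points of $[0,1]$. A player who chooses $x$ against $z$
receives $z-x$ if $x\le z$, and $1-x$ if $x>z$.
\end{example}

Against $z\ge 1/2$, the unique best response is $0$. Against $z<1/2$ there is
none, because one wants to be just to the right of $z$. The set $[0,1/2]^2$ is
an EC \citep[Proposition~1]{WSKN}. If we replace best responses by limits of
nearly optimal responses, then $(0,0)$ responds to itself, and the EC is not
minimal. If we use $\epsilon$-best responses for a fixed $\epsilon>0$, then some
responses exceed $1/2$, and the EC does not contain its responses.

We therefore let the tolerances vary from point to point, and call a choice of
tolerances a \emph{gauge}. For games with compact metric action spaces, we
obtain the following results.

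$\bullet$ \emph{Arbitrary payoffs.} Among product sets without pure NE, the ECs
are exactly those that are minimal curb sets for all sufficiently fine gauges.
They are also exactly those that, for all sufficiently fine gauges, are limits
of minimal curb sets of the associated finite games, or almost sure limit sets
of the associated learning process (Theorem~\ref{thm:main}). Payoffs need not be
continuous, bounded or measurable. The theorem of \citet{WSKN} is a special
case. Moreover, two suitable games with best responses determine all the ECs of
a given game, while one need not (Theorem~\ref{thm:two}).

$\bullet$ \emph{Finitely many exceptions.} In two-player semialgebraic games on
the line with finitely many ties, the original equivalence holds without any
gauge, except for finitely many ECs (Theorem~\ref{thm:finite}).

$\bullet$ \emph{Existence.} In symmetric games on the line with a single jump,
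regular payoff pieces and lottery tie-breaking, one game with best responses
suffices, and a pure NE or an EC exists (Theorem~\ref{thm:exist}). Existence can
fail if any one of these four hypotheses is removed. In particular, an
arbitrarily small asymmetry destroys the EC of Example~\ref{ex:vis}.

\subsection{Related Literature}

The closest work is \citet{WSKN}. Besides the equivalence above, that paper
exhibits ECs in particular discontinuous games and proves that distinct ECs are
disjoint. It motivates ECs as limit sets of game dynamics, but proves no
convergence or existence theorem for general discontinuous games. We follow it
in defining curb sets through responses to pure profiles. \citet{BW} use mixed
beliefs, and prove the existence of minimal curb sets in continuous games.

For finite games, convergence of learning to minimal curb sets goes back to
\citet{Hurkens} and \citet{Young}; \citet{AK} study recency-weighted sampling.
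Our convergence proof uses the familiar method of this literature, which is to
exhibit a path of positive probability into a minimal curb set. The additional
step is to extract a finite structure from a game with arbitrary payoffs. Cyclic
limits have recently been studied by \citet{BP} and \citet{VDKR}, again with
finite action sets.

For discontinuous games, \citet{DM} and \citet{Reny} give conditions for the
existence of Nash equilibria, and \citet{Kukushkin} studies improvement paths
that approach them. The myopic stable set of \citet{DHSS} is a set-valued
solution that exists on compact state spaces. It is built from all improving
moves and need not be a product set.

Gauges are borrowed from the integral of \citet{Kurzweil} and Henstock. As in
that theory, the radius of a neighbourhood is evaluated at its centre, and need
not depend continuously on it. Orbits with small errors are the basis of the
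theory of \citet{Conley}. \citet{Hurley} allowed continuous point-dependent
error bounds, and \citet{DCF} study chains for maps with no regularity.

\section{Gauges: Definition and examples}

Throughout, $G$ is a game with $N\ge2$ players. Player $i$ has a non-empty
compact metric action space $\A_i$ and an arbitrary payoff function
$\U_i:\A\to\R$, where $\A=\prod_i\A_i$. All metrics are denoted by $d$. A
\emph{block} is a non-empty product set $\F=\prod_i\F_i\subset\A$, and
$\F_{-i}=\prod_{j\ne i}\F_j$. A block is \emph{non-trivial} if it contains no
pure NE of $G$. This term always refers to $G$, even when auxiliary games are
under discussion.

\begin{defn}[Equilibrium cycle; \citealp{WSKN}]
A block $\E$ is \emph{stable} if, for every $i$ and $\act_{-i}\in\E_{-i}$, some
action of $\E_i$ is strictly better against $\act_{-i}$ than every action outside
$\E_i$. It has \emph{unrest} if, at every $\act\in\E$, some player $i$ has an
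action in $\E_i$ that is strictly better against $\act_{-i}$ than $a_i$ and than
every action outside $\E_i$. An \emph{equilibrium cycle} is a block that is
minimal among the closed blocks with both properties.
\end{defn}

A block $C$ is a \emph{curb set} if
$\emptyset\neq\BR_i(\act_{-i})\subset C_i$ for all $i$ and $\act_{-i}\in C_{-i}$,
where $\BR_i$ is the set of best responses. A \emph{minimal curb set} is minimal
among all curb sets, and a \emph{minimal closed curb set} is minimal among the
closed ones. A \emph{BR game} is one in which best responses always exist.

An \emph{upper set} of player $i$ against $\act_{-i}$ is a set of the form
\[
\{y\in\A_i:\U_i(y,\act_{-i})\ge\U_i(x,\act_{-i})\},\qquad x\in\A_i .
\]
For fixed $i$ and $\act_{-i}$, these sets are non-empty and nested. A block $\F$
is stable if and only if each $\F_i$ contains an upper set against every
$\act_{-i}\in\F_{-i}$. The next lemma collects elementary facts, whose arguments
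are essentially those of \citet[Theorems~1 and~3]{WSKN} and \citet{BW}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item The ECs are the non-trivial minimal closed stable blocks.
\item A minimal closed stable block is contained in every closed stable block
that it meets. Two distinct minimal closed stable blocks $\E,\F$ satisfy
$\E_{-i}\cap\F_{-i}=\emptyset$ for every $i$.
\item A block is a curb set if and only if it is stable and best responses exist
against all its profiles. Every closed curb set contains a minimal closed curb
set.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Unrest excludes pure NE. Conversely, let $\E$ be stable and non-trivial, and
let $\act\in\E$. Some player $i$ has a profitable deviation. The better of this
deviation and the action given by stability lies in $\E_i$ and witnesses unrest.
Since sub-blocks of a non-trivial block are non-trivial, the two minimality
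conditions agree.

(ii) Let $\E,\F$ be stable. As upper sets are nested, $\E_j\cap\F_j$ contains an
upper set against every point of $\E_{-j}\cap\F_{-j}$. Hence, if
$\E_{-i}\cap\F_{-i}\ne\emptyset$ for one $i$, then $\E\cap\F$ is non-empty and
stable. Both claims follow.

(iii) When $\BR_i(\act_{-i})$ is non-empty, it is the smallest upper set. This
gives the first claim. The intersection of a chain of closed curb sets is
non-empty by compactness, and is a closed curb set. Zorn's lemma gives the
second claim.
\end{proof}

We now introduce the auxiliary games.

\begin{defn}[Benchmark]
A \emph{benchmark} $s$ consists of arbitrary maps $s_i:\A_{-i}\to\A_i$. Let
$S_i(\act_{-i})$ be the upper set against $\act_{-i}$ defined by
$x=s_i(\act_{-i})$. The \emph{truncated game} $G^s$ has payoffs
\[
\min\{\U_i(\act),\ \U_i(s_i(\act_{-i}),\act_{-i})\}.
\]
It is a BR game whose best responses are given by $S_i$.
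\end{defn}

\begin{defn}[Gauge]
A \emph{gauge} $\gamma=(s,\eta)$ consists of a benchmark and arbitrary maps
$\eta_i:\A_i\to(0,\infty)$. For $y\in\A_i$, put
$B(y)=\{x\in\A_i:d(x,y)<\eta_i(y)\}$. For a tuple of actions, $B(\cdot)$ denotes
the product of these balls. Define
\[
\Psi_i(\act_{-i})=\{y\in\A_i:\ \exists\,\bb_{-i}\text{ with }
\act_{-i}\in B(\bb_{-i})\text{ and }B(y)\cap S_i(\bb_{-i})\ne\emptyset\}.
\]
In the \emph{gauged game} $G^\gamma$, player $i$ receives $1$ if
$a_i\in\Psi_i(\act_{-i})$ and $0$ otherwise. Since $S_i\subset\Psi_i$, it is a BR
game whose best responses are given by $\Psi_i$.
\end{defn}

One can read $B(y)$ as the set of actions that may be rounded to $y$. A player
rounds what she observes, finds an action that meets her benchmark, and rounds
it before playing.

A benchmark $s'$ is \emph{finer} than $s$ if $S_i'\subset S_i$ everywhere. A
gauge $(s',\eta')$ is finer than $(s,\eta)$ if, in addition, $\eta'\le\eta$. Any
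two benchmarks, or gauges, have a common refinement. A property holds \emph{for
all sufficiently fine} benchmarks, or gauges, if it holds for all refinements of
a single one.

\begin{lemma}\label{lem:gauge}
\begin{enumerate}[(i)]
\item A closed stable block $\F$ is a curb set of $G^s$ and of $G^\gamma$ for all
sufficiently fine $s$ and $\gamma$.
\item Every curb set of $G^s$ is stable in $G$.
\item If $C$ is a curb set of $G^\gamma$, then its closure $\overline C$ is stable
in $G$, and every curb set of $G^\gamma$ that meets $\overline C$ also meets $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\F$ is stable and closed, we can arrange that, for all $i$,
\begin{equation}\label{eq:adapted}
S_i(\bb_{-i})\subset\F_i\ \text{ for }\bb_{-i}\in\F_{-i},\qquad
\eta_i(y)\le d(y,\F_i)\ \text{ for }y\notin\F_i .
\end{equation}
These conditions survive refinement. The first says that $\F$ is a curb set of
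$G^s$. By the second, $B(y)$ meets $\F_i$ only if $y\in\F_i$. So if
$\act_{-i}\in\F_{-i}$ in the definition of $\Psi_i$, then $\bb_{-i}\in\F_{-i}$,
and then $y\in\F_i$.

(ii) Each $S_i(\act_{-i})$ is an upper set.

(iii) Let $\bb\in\overline C$. For each $i$, the set $B(\bb_{-i})$ contains some
$\act_{-i}\in C_{-i}$, so $S_i(\bb_{-i})\subset\Psi_i(\act_{-i})\subset C_i$. This
proves stability. Any curb set of $G^\gamma$ that contains $\bb$ contains
$\prod_iS_i(\bb_{-i})$, and so meets $C$.
\end{proof}

\begin{example}
In the visibility game, \eqref{eq:adapted} holds for $\F=[0,1/2]^2$ whenever
$s_i(z)\in(z,1/2]$ for $z<1/2$, $s_i(z)=0$ for $z\ge1/2$, and
$\eta_i(y)\le y-1/2$ for $y>1/2$.
\end{example}

\begin{example}\label{ex:rot}
Let $\A_1=\A_2=\R/\mathbb Z$, $\U_1=-d(a_1,a_2+\alpha)$ and $\U_2=-d(a_2,a_1)$,
with $\alpha$ irrational. There is no pure NE, and the only closed curb set is
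$\A$, which is therefore an EC. But $\{n\alpha:n\ge0\}^2$ is a smaller curb set.
So minimality in \citet[Theorem~1]{WSKN} has to be understood among
\emph{closed} curb sets. The gauged games will need no such qualification.
\end{example}

\section{Connection with curb sets and game dynamics}

We first show that every gauged game has a finite structure, and use it to
analyse a learning process. The main theorem follows in
Section~\ref{sec:main}. We then specialize to two-player games on the line.

\subsection{Curb sets in gauged games and their finite restrictions}

For a finite block $T$, let $G^\gamma_T$ be the restriction of $G^\gamma$ to $T$.
Limits in $T$ are taken along the finite blocks, directed by inclusion.

\begin{proposn}\label{prop:finite}
Fix a gauge $\gamma$.
\begin{enumerate}[(i)]
\item $G^\gamma$ has finitely many minimal curb sets $M^1,\dots,M^r$. They are
pairwise disjoint, and every curb set contains one of them.
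\item For all sufficiently large finite $T$, the game $G^\gamma_T$ has exactly $r$
minimal curb sets $M^k_T\subset M^k$, $1\le k\le r$. Moreover,
$M^k_T\to\overline{M^k}$ in the Hausdorff metric.
\end{enumerate}
\end{proposn}

\begin{proof}
Cover $\A$ by finitely many of the open sets $B(\bb)$. Let $Z$ be the finite set
of the corresponding profiles $(s_i(\bb_{-i}))_i$. Then
\begin{equation}\label{eq:Z}
Z\cap\textstyle\prod_i\Psi_i(\act_{-i})\ne\emptyset\qquad\text{for every }\act\in\A.
\end{equation}
The smallest curb set $\langle\pp\rangle$ containing a profile $\pp$ is the union
of the blocks
\begin{equation}\label{eq:gen}
C^0=\{\pp\},\qquad C_i^{n+1}=C_i^n\cup\Psi_i(C^n_{-i}).
\end{equation}
By \eqref{eq:Z}, every curb set contains $\langle\xx\rangle$ for some $\xx\in Z$.
So the minimal curb sets are the minimal members of this finite family. They are
disjoint because a non-empty intersection of curb sets is a curb set. This
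proves (i).

For a finite block $T\supset Z$, the best responses of $G_T^\gamma$ are
$\Psi_i\cap T_i$, by \eqref{eq:Z}. For $\pp\in T$, define $\langle\pp\rangle_T$ by
\eqref{eq:gen} with $\Psi_i\cap T_i$ in place of $\Psi_i$. These blocks increase
with $T$. Their union is $\langle\pp\rangle$, because each action in
\eqref{eq:gen} is added as a response to $N-1$ earlier actions.

Choose $\pp^k\in Z\cap M^k$, so that $\langle\pp^k\rangle=M^k$. Choose a finite
block $T^0\supset Z$ such that, for every $\xx\in Z$, the block
$\langle\xx\rangle_{T^0}$ contains some $\pp^k$. For $T\supset T^0$, every curb
set of $G^\gamma_T$ meets $Z$, and hence contains one of the disjoint curb sets
$M^k_T:=\langle\pp^k\rangle_T\subset M^k$. These are therefore exactly the
minimal curb sets. They increase to $M^k$, which is totally bounded, so they
converge to $\overline{M^k}$.
\end{proof}

\subsection{Limit sets of gauged dynamics}

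\begin{defn}[Gauged dynamics]
Fix a gauge $\gamma$ and a countable block $D\supset Z$, called the \emph{menu},
where $Z$ is as in \eqref{eq:Z}. Let $w_i$ be a probability distribution that is
positive at every point of $D_i$. Let $\pi$ be a distribution on
$\{1,2,\dots\}$ with full support and finite mean. Start from any $\act^0\in\A$,
and put $\act^t=\act^0$ for $t<0$. In period $t\ge1$, each player $i$ draws a lag
$l$ from $\pi$ for each opponent $j$, and recalls the action $a_j^{t-l}$. If
$\hat\act_{-i}$ is the recalled profile, she draws $a_i^t$ from $w_i$ conditioned
on $\Psi_i(\hat\act_{-i})$. All draws use independent randomness.
\end{defn}

The process takes countably many values, so no measurability assumption is
needed. Its \emph{limit set} is the set of subsequential limits of $(\act^t)$ in
$\A$.

\begin{proposn}\label{prop:dyn}
For every gauge $\gamma$ there is a menu $D^0$ such that the following holds for
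every menu $D\supset D^0$ and all $w$, $\pi$ and $\act^0$. Almost surely there is
a $k$ such that $\act^t\in M^k$ for all large $t$ and the limit set equals
$\overline{M^k}$. If $\act^0\in M^k$, this holds with that $k$.
\end{proposn}

\begin{proof}
Choose finite blocks $T^0\subset T^1\subset\cdots$ with
$M^k_{T^n}\to\overline{M^k}$ for every $k$, and let $D^0$ be their union.

\emph{Step 1: reaching a prescribed profile.} Fix $T=T^n$ and put
$\nu=2+\sum_i|T_i|$. We claim that there is $c_T>0$ such that, for every history
up to a time $t$, some $k$ satisfies
\begin{equation}\label{eq:hit}
\Pr(\act^{t+\nu}=\qq\mid\text{history})\ge c_T\qquad\text{for all }\qq\in M^k_T,
\end{equation}
and that if $\act^t\in M^k$, then this $k$ does.

Choose $\xx\in Z\cap\prod_i\Psi_i(\act^t_{-i})$, and choose $k$ with
$M^k_T\subset\langle\xx\rangle_T$. If $\act^t\in M^{k'}$, then
$\langle\xx\rangle_T\subset M^{k'}$, so $k=k'$. The best responses to $M_T^k$ in
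$G^\gamma_T$ form a curb set inside $M^k_T$, and hence all of $M_T^k$. So each
$q_i$ is a best response to a profile of $M^k_T$.

List the actions of $\langle\xx\rangle_T$, other than those of $\xx$, in an order
in which they are generated. Prescribe that $\xx$ is played at time $t+1$. In
each of the next periods, prescribe that the owner of the next listed action
recalls the $N-1$ earlier actions to which it responds, and plays it. At time
$t+\nu$, prescribe that each player $i$ recalls a suitable profile of $M^k_T$ and
plays $q_i$. At most $N\nu$ moves are prescribed, and all lags are at most $\nu$.
Each move has conditional probability at least
\[
\min_{l\le\nu}\pi(l)^{N-1}\cdot\min_{i,\ y\in T_i}w_i(y)>0 .
\]
This proves \eqref{eq:hit}.

\emph{Step 2: absorption.} Suppose that $\act^t\in M^k$. If, for every $l\ge1$,
all lags drawn at time $t+l$ are at most $l$, then nobody recalls a date before
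$t$, and play stays in $M^k$. Given the history, this event has probability
\[
c'=\prod_{l\ge1}\pi(\{1,\dots,l\})^{N(N-1)},
\]
which is positive because $\pi(1)>0$ and $\pi$ has finite mean. By Step~1, the
conditional probability of eventual absorption in some $M^k$ is at least
$c_{T^0}c'$ after every history. By L\'evy's zero--one law, these conditional
probabilities converge almost surely to the indicator of absorption. So
absorption has probability one. If $\act^0\in M^k$, play never leaves $M^k$.

\emph{Step 3: recurrence.} Fix $k$, $n$, $\qq\in M^k_{T^n}$ and $t_0$. At every
$t\ge t_0$ with $\act^t\in M^k$, the event that $\qq$ is played after $t_0$ has
conditional probability at least $c_{T^n}$. By L\'evy's law again, it occurs
almost surely on the event of absorption in $M^k$. There are countably many
choices of $(n,\qq,t_0)$, and the profiles $\qq$ are dense in $M^k$. So the limit
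set is $\overline{M^k}$.
\end{proof}

\subsection{Equilibrium cycles in games with arbitrary payoffs}\label{sec:main}

\begin{thm}\label{thm:main}
Consider a game with compact metric action spaces and arbitrary payoffs. For a
non-trivial block $\E$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\E$ is an equilibrium cycle.
\item For all sufficiently fine benchmarks $s$, $\E$ is a minimal closed curb set
of $G^s$.
\item For all sufficiently fine gauges $\gamma$, $\E$ is a minimal curb set of
$G^\gamma$.
\item $\E$ is closed and, for all sufficiently fine $\gamma$, it is the Hausdorff
limit in $T$ of minimal curb sets of the finite games $G^\gamma_T$.
\item For all sufficiently fine $\gamma$ and all sufficiently large menus, the
gauged dynamics started at any point of $\E$ almost surely have limit set $\E$.
\end{enumerate}
\end{thm}

\begin{proof}
Let (a$'$) be the statement that $\E$ is a minimal closed stable block. By
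Lemma~\ref{lem:basic}(i), it suffices to show that (a$'$) is equivalent to each
of (b)--(e). We do so for an arbitrary block $\E$.

\emph{(a$'$) is equivalent to (b).} Under (a$'$), $\E$ is a curb set of $G^s$ for
all sufficiently fine $s$. Any closed curb set inside it is stable in $G$, and so
equals $\E$. Under (b), $\E$ is closed and stable. Any closed stable block inside
it is a curb set of $G^s$ for all sufficiently fine $s$, and so equals $\E$.

\emph{(a$'$) implies (c), (d) and (e).} For all sufficiently fine $\gamma$, $\E$
is a curb set of $G^\gamma$. Fix such a gauge, and let $C\subset\E$ be a curb set
of $G^\gamma$. Then $\overline C=\E$ by Lemma~\ref{lem:gauge}(iii). The block
$\prod_i\overline{S_i(\E_{-i})}$ is contained in $\E$, and is closed and stable,
so it too equals $\E$. Now let $y\in\E_i$. The ball $B(y)$ meets $S_i(\bb_{-i})$
for some $\bb_{-i}\in\E_{-i}$, and $B(\bb_{-i})$ contains some
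$\act_{-i}\in C_{-i}$. Hence $y\in\Psi_i(\act_{-i})\subset C_i$. So $C=\E$, which
proves (c). Since $\E$ is closed, Propositions~\ref{prop:finite}
and~\ref{prop:dyn} give (d) and (e).

\emph{Each of (d) and (e) implies (a$'$).} By the same propositions, each implies
\begin{quote}
$(*)$ for all sufficiently fine $\gamma$, $\E$ is the closure of a minimal curb
set of $G^\gamma$.
\end{quote}
Assume $(*)$. Then $\E$ is closed and stable by Lemma~\ref{lem:gauge}(iii). Let
$\F\subset\E$ be a closed stable block. Choose $\gamma$ so fine that $\F$ is a curb
set of $G^\gamma$ and $\E=\overline M$ for a minimal curb set $M$. By
Lemma~\ref{lem:gauge}(iii), $\F$ meets $M$. So it contains $M$ and, being closed,
equals $\E$.

\emph{(c) implies (a$'$).} Under (c), the block $\overline\E$ satisfies $(*)$. By
the two preceding steps it satisfies (a$'$), and then (c). So for sufficiently
fine $\gamma$, both $\E$ and $\overline\E$ are minimal curb sets of $G^\gamma$.
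Hence $\E=\overline\E$, and (a$'$) holds.
\end{proof}

In a BR game, a selection of best responses is a finest benchmark, and for it
$G^s=G$. The equivalence of (a) and (b) is then Theorem~1 of \citet{WSKN}. In
(e), the limit set is the whole product $\E$, so the product structure of an EC
is reproduced by the dynamics. An additional hypothesis makes the convergence
global.

\begin{coro}
Let $\E$ be an EC. Suppose that, for all $i$ and $\act\in\A$, some action of
$\E_i$ is at least as good as $a_i$ against $\act_{-i}$. Then (e) holds for every
starting point in $\A$.
\end{coro}

\begin{proof}
Every upper set of player $i$ meets $\E_i$, so every curb set of $G^\gamma$ meets
$\E$. For sufficiently fine $\gamma$, $\E$ is therefore the only minimal curb set
of $G^\gamma$. Apply Proposition~\ref{prop:dyn}.
\end{proof}

The hypothesis holds for the EC of the visibility game, and for every EC that is
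dominant in the sense of \citet{WSKN}.

In Theorem~\ref{thm:main}, the required fineness may depend on $\E$. In part (b),
two well-chosen benchmarks serve for all blocks at once.

\begin{thm}\label{thm:two}
For every game $G$ with compact metric action spaces, there are benchmarks $s$
and $s'$, finer than any prescribed one, such that the ECs of $G$ are exactly the
non-trivial blocks that are minimal closed curb sets of both $G^s$ and $G^{s'}$.
For some $G$, no single BR game on $\A$ has this property.
\end{thm}

\begin{proof}
For each $i$, the sets $\E_{-i}$ belonging to the minimal closed stable blocks
$\E$ are disjoint, by Lemma~\ref{lem:basic}(ii). We can therefore refine the
prescribed benchmark on each of them separately, and obtain $s$ such that all
these blocks are curb sets of $G^s$. By Lemma~\ref{lem:gauge}(ii), they are
minimal closed curb sets for $s$ and for all its refinements.

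Every other minimal closed curb set $M$ of $G^s$ strictly contains a block
$\F^M$ that is closed and stable in $G$. The sets $M_{-i}$ are disjoint, by
Lemma~\ref{lem:basic} applied to $G^s$. So there is one refinement $s'$ for which
every $\F^M$ is a curb set. No such $M$ is a minimal closed curb set of $G^{s'}$.
This proves the first claim.

Example~\ref{ex:asym} below has neither a pure NE nor an EC. Every BR game on its
action spaces has a minimal closed curb set, which is then non-trivial and is
not an EC. This proves the second claim.
\end{proof}

\subsection{Curb sets in two-player games on the line}

By Lemma~\ref{lem:basic}, a non-trivial minimal closed curb set of any game is an
EC. We now bound the number of ECs for which the converse fails.

Let $N=2$ and $\A_1,\A_2\subset\R$. Translate these sets so that they are
disjoint, and put $X=\A_1\cup\A_2$. For $x\in X$, let $L(x)$ be the intersection
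of the closures of the other player's upper sets against $x$. This set of
\emph{limit best responses} is non-empty by compactness. The game has
\emph{finitely many ties} if $L(x)$ is a singleton for all but finitely many $x$.

The game is \emph{semialgebraic} if its action sets and the graphs of its payoffs
are finite Boolean combinations of sets defined by polynomial inequalities. We
use three standard facts \citep[Chapters~2 and~3]{vdD}. Sets defined from
semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic
subset of $\R$ is a finite union of points and intervals. A semialgebraic
function of one variable is continuous outside a finite set.

\begin{thm}\label{thm:finite}
Consider a two-player semialgebraic game with compact action sets in $\R$ and
finitely many ties. There is a finite set $\Gamma\subset X$ such that every EC
that uses no action of $\Gamma$ is a minimal closed curb set of $G$.
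Consequently, the ECs are the non-trivial minimal closed curb sets, together
with at most $|\Gamma|$ further blocks.
\end{thm}

\begin{proof}
Where $L(x)$ is a singleton, write $L(x)=\{\phi(x)\}$. Define
$\sigma(x)\subset\{-,+\}$ as follows: it contains $+$ (respectively $-$) if every
upper set against $x$ has a point to the right (respectively left) of $\phi(x)$.
These objects are semialgebraic. So there is a finite $\Gamma\subset X$ such that
$X\setminus\Gamma$ is a finite disjoint union of open intervals, on each of which
$\phi$ is defined and continuous and $\sigma$ is constant.

Let $x\notin\Gamma$. By compactness, every neighbourhood of $\phi(x)$ contains an
upper set against $x$. Upper sets are nested, and each is a finite union of
points and intervals. So if $+\in\sigma(x)$, each of them contains an interval
$(\phi(x),\phi(x)+\epsilon)$, and similarly on the left. It follows that
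\begin{quote}
$(\dagger)$ a closed set contains an upper set against $x$ if and only if it
contains $\phi(x)$ and a one-sided neighbourhood of $\phi(x)$ on each side listed
in $\sigma(x)$.
\end{quote}
If $\sigma(x)=\emptyset$, then $\{\phi(x)\}$ is an upper set, and $\phi(x)$ is a
best response.

Call a non-empty closed set $K\subset X$ \emph{invariant} if it contains an upper
set against each of its points. The invariant sets are exactly the sets
$\F_1\cup\F_2$ with $\F$ a closed stable block. Let $\E$ be an EC such that
$K=\E_1\cup\E_2$ avoids $\Gamma$. Then $K$ is a minimal invariant set. We show
that $\sigma$ is empty throughout $K$.

The map $\phi:K\to K$ is continuous, so it sends each connected component of $K$
into a component. The one-sided neighbourhoods in $(\dagger)$ lie in the
component of $\phi(x)$. Hence
\begin{quote}
$(\ddagger)$ a non-empty closed union of components of $K$ that $\phi$ maps into
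itself is invariant, and therefore equals $K$.
\end{quote}

Suppose that $K$ meets an interval $J$ of $X\setminus\Gamma$ on which $\sigma$ is
non-empty. By reflection, assume $+\in\sigma$ on $J$. The set $K\cap J$ is
compact, because the endpoints of $J$ lie in $\Gamma$. Let $x_0$ minimize $\phi$
on $K\cap J$, and let $I_0\subset J$ be its component in $K$. Write
$\phi(I_0)=[\phi(x_0),v]$, and let $I$ be the component containing this interval.
By $(\dagger)$, $I\supset[\phi(x_0),v+\epsilon]$ for some $\epsilon>0$. Thus
\[
O=\{x\in K\cap J:\phi(x)<v+\epsilon\}
\]
is open in $K$, contains $I_0$, and satisfies $\phi(O)\subset I$.

Take $y\in I$, and let $Y$ be the closure of $\{\phi^n(y):n\ge0\}$. The union of
the components that meet $Y$ is mapped into itself. It is also closed. Indeed, if
$z_n\to z$ and $z_n$ lies in the component of $y_n\in Y$, then the segment from
$z$ to any subsequential limit of $(y_n)$ lies in $K$. By $(\ddagger)$, this union
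is $K$, so $Y$ meets $I_0$. Hence $\phi^n(y)\in O$ for some $n\ge0$, and
$\phi^{n+1}(y)\in I$.

So $I$ is periodic for the map induced on components. By $(\ddagger)$, its finite
cycle of components is all of $K$. In particular, $I_0$ is the only component
mapped into $I$. Now delete from $I$ all points greater than $v+\epsilon/2$. What
remains of $K$ is a non-empty closed proper subset. It is invariant by
$(\dagger)$, because $\phi\le v$ on $I_0$. This contradicts minimality.

Therefore best responses exist against every action of $\E$, and $\E$ is a
minimal closed curb set by Lemma~\ref{lem:basic}. By part (ii) of that lemma,
distinct ECs of a two-player game share no action. So at most $|\Gamma|$ of them
use an action of $\Gamma$.
\end{proof}

The visibility game satisfies the hypotheses, with ties only at the action
$1/2$. Its EC is one of the exceptional blocks.

\section{Existence of equilibrium cycles}

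In this section we identify a class of discontinuous games for which one
truncated game is enough, and deduce an existence theorem.

\begin{defn}[Threshold game]
All $N$ players have the same action set $X\subset\R$, a finite disjoint union of
compact intervals, some of which may be points. Fix $k\in\{1,\dots,N-1\}$, and
let $m(z)$ be the $k$th smallest coordinate of $z\in X^{N-1}$. A \emph{symmetric
threshold game} has payoffs $\U_i(\act)=u(a_i;\act_{-i})$, where
\[
u(x;z)=\begin{cases}
f(x;z)&\text{if }x<m(z),\\
\lambda(z) f(x;z)+(1-\lambda(z))g(x;z)&\text{if }x=m(z),\\
g(x;z)&\text{if }x>m(z).
\end{cases}
\]
Here $f,g:X\times X^{N-1}\to\R$ are continuous, and symmetric in the coordinates
of $z$. The weight $\lambda(z)\in[0,1]$ depends only on the numbers of
coordinates of $z$ below $m(z)$ and equal to $m(z)$. The game is \emph{regular}
if $f$ and $g$ are both semialgebraic, or are both quasi-concave in $x$ on each
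interval of $X$.
\end{defn}

Regular threshold games include the visibility game ($\lambda=1$) and the pricing
game in Example~3 of \citet{WSKN} ($\lambda=1/2$). They include the Bertrand
duopoly with operating costs from that paper once prices are capped, with the
exit option as an isolated point of $X$. They also include symmetric $N$-player
all-pay auctions with bounded bids, linear costs and identical prizes.

\begin{thm}\label{thm:exist}
Consider a regular symmetric threshold game $G$. There is a benchmark $s$ such
that the closed stable blocks of $G$ are exactly the closed curb sets of $G^s$.
Consequently:
\begin{enumerate}[(i)]
\item the ECs of $G$ are exactly the non-trivial minimal closed curb sets of
$G^s$;
\item every closed stable block, and in particular $\A$, contains a pure NE or an
EC.
\end{enumerate}
\end{thm}

\begin{proof}
If a best response to $z$ exists, let $s_i(z)$ be one. Now fix $z$ with no best
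response, and put $m=m(z)$ and $v=\sup_xu(x;z)$. A stable block contains some
interval of responses next to $m$. We show that symmetry forces this interval to
have a length that does not depend on the block.

\emph{Step 1: the payoff near $z$.} The function $u(\cdot\,;z)$ is continuous
away from $m$ and does not attain $v$. So every maximizing sequence converges to
$m$ and is eventually different from $m$. After reflecting the line if necessary,
assume that one approaches from the left. Then $X$ contains a left neighbourhood
of $m$, and $f(m;z)=v$. Since $u(m;z)<v$, we have $\lambda(z)<1$ and $g(m;z)<v$.
Therefore
\begin{equation}\label{eq:atz}
f(x;z)<v\quad\text{for }x<m,\qquad\max_{x\ge m}g(x;z)<v .
\end{equation}

For $y\le m$ close to $m$, let $z^y$ be obtained from $z$ by replacing every
coordinate equal to $m$ by $y$. Then $m(z^y)=y$ and $\lambda(z^y)=\lambda(z)$. Put
\[
P(y)=\argmax_{x\in X,\ x\le y}f(x;z^y),\qquad p(y)=\min P(y).
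\]
The constraint sets $X\cap(-\infty,y]$ and $X\cap[y,\infty)$ vary continuously for
such $y$. By Berge's maximum theorem, $P$ is upper hemicontinuous and
$\max_{x\ge y}g(x;z^y)$ is continuous. Also $P(m)=\{m\}$. So we can choose
$\rho>0$ such that the preceding statements hold on $[m-\rho,m]$ and, for all $y$
in this interval, the following are true.
\begin{enumerate}[(1)]
\item The interval of $X$ that contains $m$ contains $P(y)$ and a left
neighbourhood of $y$.
\item $u(x;z^y)<f(y;z^y)$ for all $x\ge y$.
\end{enumerate}
In the semialgebraic case, $p$ has finitely many discontinuities and $p(y)\to m$
as $y\uparrow m$. Shrinking $\rho$, we may then assume that $p$ is continuous on
$[m-\rho,m]$. In the quasi-concave case, each $P(y)$ is an interval, by (1).

By \eqref{eq:atz}, the supremum of $u(\cdot\,;z)$ outside $(m-\rho,m)$ is less
than $v$. So we can choose $s_i(z)$ with $S_i(z)\subset(m-\rho,m)$. This defines
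$s$.

\emph{Step 2: propagation.} Let $K\subset X$ be closed, with $m\in K$. Suppose
that $K$ contains an upper set against $z^y$ for every $y\in K\cap[m-\rho,m]$. We
claim that $[m-\rho,m]\subset K$.

For such $y$, every point of $P(y)$ other than $y$ is a best response to $z^y$, by
(2). Hence $P(y)\subset K$. Let $c$ be the least point of $[m-\rho,m]$ with
$[c,m]\subset K$, and suppose that $c>m-\rho$.

If $P(c)=\{c\}$, then against $z^c$ every action earns less than $f(c;z^c)$, which
is the limit of $u(x;z^c)$ as $x\uparrow c$. So every upper set contains an
interval $(c-\epsilon,c)$. This contradicts the choice of $c$.

Otherwise $p(c)<c$. In the semialgebraic case, $p([c,m])$ is connected. In the
quasi-concave case, $\bigcup_{y\in[c,m]}P(y)$ is connected, since $P$ is upper
hemicontinuous with non-empty connected values. In either case, $K$ has a
connected subset that contains $p(c)$ and $m$. So $[p(c),m]\subset K$, which again
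contradicts the choice of $c$.

\emph{Step 3: symmetry.} Let $\F$ be a closed stable block with
$z=\act_{-i}\in\F_{-i}$. Every upper set against $z$ accumulates at $m$, so
$m\in\F_i$. Put
\[
J=\{i\}\cup\{j\ne i:a_j=m\},\qquad K=\bigcap_{j\in J}\F_j .
\]
Then $K$ is closed and contains $m$. Let $y\in K\cap[m-\rho,m]$. Consider the
profile in which the players of $J$ play $y$ and every other player $j$ plays
$a_j$. It lies in $\F$, and each member of $J$ faces a permutation of $z^y$. So
each $\F_j$, $j\in J$, contains an upper set of the same function
$u(\cdot\,;z^y)$. The smallest of these lies in $K$. Step~2 now gives
$S_i(z)\subset[m-\rho,m]\subset\F_i$.

If a best response to $z\in\F_{-i}$ exists, then $S_i(z)=\BR_i(z)\subset\F_i$ by
stability. Thus every closed stable block is a curb set of $G^s$. The converse is
Lemma~\ref{lem:gauge}(ii). Parts (i) and (ii) follow from
Lemma~\ref{lem:basic}(i) and from Lemma~\ref{lem:basic}(iii) applied to $G^s$.
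\end{proof}

The next four games have action sets $[0,1]$, and have neither a pure NE nor an
EC. Each violates one hypothesis of Theorem~\ref{thm:exist}. In the first three,
the only action that is ever a best response is $0$, and no best response exists
when an opponent plays $0$. So they have no pure NE. In each example we suppose
that $\E$ is an EC, and obtain a contradiction using Lemma~\ref{lem:basic}(ii).

\begin{example}[Asymmetry]\label{ex:asym}
In the visibility game, add $\kappa\in(0,1)$ to player~2's payoff whenever
$a_2>a_1$. Player~1's small upper sets against $z$ are the intervals
$(z,z+\delta]$ if $z<1/2$, and $\{0\}$ otherwise. The same holds for player~2,
with $(1+\kappa)/2$ in place of $1/2$. So the blocks
$[0,1/2]\times[0,1/2+\epsilon]$ are stable.

The set $\E_1$ has a point $x\le1/2$, and for every such $x$, the set $\E_2$
contains an interval $[x,x+\delta]$. Hence $\E$ meets all the blocks above, and
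$\E\subset[0,1/2]^2$. Taking $x=\max\E_1$, we get $x<1/2$ and $x\in\E_2$. But then
$\E_1$ has points greater than $x$.
\end{example}

\begin{example}[Two jumps]
There are three players. Against $z_1\le z_2$, the action $x$ earns $z_1-x$ if
$x\le z_1$, earns $1/2+z_1-x$ if $z_1<x\le z_2$, and earns $1-x$ if $x>z_2$. If
$z_1\ge1/2$, the unique best response is $0$. Otherwise the small upper sets are
$(z_2,z_2+\delta]$ if $z_2<1/2$, are $(z_1,z_1+\delta]$ if $z_2>1/2$, and are the
union of the two if $z_2=1/2$.

Each block $[0,1/2+\epsilon]^3$ is therefore stable and meets $\E$, so
$\E\subset[0,1/2]^3$. Let $x$ be the largest action used in $\E$, say by
player~1. Against $x$ and $y\in\E_3$, player~2 needs actions greater than $x$,
unless $x=y=1/2$. Hence $x=1/2$ and $\E_3=\{1/2\}$, and likewise $\E_2=\{1/2\}$.
But player~2's best response to $(1/2,1/2)$ is $0$.
\end{example}

\begin{example}[Ties worse than both sides]
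There are two players, and $x$ earns $-x$ against $z\ne x$ and $-2$ against
$z=x$. Each block $[0,\epsilon]^2$ is stable and meets $\E$. So $\E=\{(0,0)\}$,
which is not stable.
\end{example}

\begin{example}[Continuity without regularity]
Let $Q=\{0\}\cup\{2^{-n}:n\ge0\}$. Consider the two-player threshold game with
$\lambda=1$,
\[
f(x;z)=-2-x,\qquad g(x;z)=-d(x,Q)-d(x,[2z,4z]).
\]
The best responses are $Q\cap[2z,4z]$ for $0<z\le1/2$, the action $1$ for
$1/2<z<1$, and the action $0$ for $z=1$. Against $0$ there is none: the upper
sets shrink towards $0$, and each contains an interval. In a pure NE, neither
action could be $0$, hence neither could be $1$, and then each would exceed the
other. So there is no pure NE.

Each block $([0,\epsilon]\cup Q)^2$ is stable and meets $\E$, so $\E\subset Q^2$.
Successive best responses lead from any positive action to $1$, and then to $0$.
So $\E$ uses the action $0$, and stability requires $Q$ to contain an interval.
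\end{example}

\section{Concluding remarks}

The equivalence between equilibrium cycles and minimal curb sets does not depend
on the existence of best responses. On compact metric action spaces, it holds for
arbitrary payoffs once responses are taken up to a sufficiently fine gauge. The
same construction makes precise a sense in which ECs are the limit sets of
learning. The gauge in parts (c)--(e) of Theorem~\ref{thm:main} may depend on the
EC, and the menu depends on the gauge. We make no claim about uniform grids,
constant tolerances or rates of convergence.

Existence is more delicate than characterization. It holds for regular symmetric
threshold games, in the form of a pure NE or an EC, but Example~\ref{ex:asym}
shows that it need not survive small asymmetries. We leave open whether the
assumption of finitely many ties can be removed from Theorem~\ref{thm:finite},
and which symmetric games with several jumps have a pure NE or an EC.

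\end{document}
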